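# A Square-Root Law for the Dependence Cost of Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel decoders trade accuracy for steps, and Tsui, Gu and Liu (2026) measure this trade by the dependence cost of a path on a corruption lattice. We ask how much of that cost the interior levels of the lattice can remove, given exact conditionals. We answer for tokens that bundle $m$ independent samples, on which masking pays $m$ times the cost of one sample. For every law of $d$ symbols from an alphabet of size $q$, a $T$-step schedule decodes all $m$ samples at total cost $O(d\sqrt m\log q/T)$, once $T$ exceeds a doubly logarithmic threshold. This follows from a bound for arbitrary finite laws in terms of the standard deviation of the autoregressive log-loss. The square root is optimal: for fixed $m,q,T$ and large $d$, some law forces this order on every fixed schedule and every coordinatewise channel. When the law is fixed and $m$ grows, three steps make the cost exponentially small, whatever the treedepth. Finally, we construct a Gaussian field for which two samples have a 12-step schedule of zero cost, while any fixed schedule of bounded cost for one sample has polynomially many steps.

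## 1 Introduction

A masked decoder either hides a token or shows it. A diffusion decoder can also show part of a token. Tsui et al. (2026) place both on a lattice with one corruption level per coordinate, and charge a path for the total correlation that its parallel steps ignore. For data that are Markov on a graph and dependent along its paths, they prove that zero cost takes as many steps as the treedepth.

Their account of interior levels is a trade-off. Showing part of a token removes some dependence, but it uses steps. In their experiment on characters the trade is unfavourable, which fits the common preference for masking. Characters are small tokens, however, and a coordinate can also be a latent vector, a video frame or a position shared by a batch. How much can interior levels save as tokens grow?

The simplest large token holds $m$ independent samples. Bundling leaves the graph unchanged. On the absorbing channel it multiplies the pairwise kernel and the cost of every schedule by $m$. The general guarantees we know of also grow linearly in $m$, because they use additive measures of dependence (Li and Cai, 2025; Chen et al., 2025; Lavenant and Zanella, 2025; Wainwright, 2026; Chen and Wang, 2026).

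With interior levels, the correct worst-case growth is $\sqrt m$. Suppose each coordinate shows as many nats as its autoregressive conditional entropy. Slightly before this point the corrupted coordinates are nearly independent, and slightly after it they nearly determine the data. A schedule can therefore spend its steps in the window between the two. The width of this window is set by fluctuations of the log-loss.

Our contributions are:

- We bound the cost for every finite law by the standard deviations of its log-losses, on a channel that does not depend on the data, for all budgets above a doubly logarithmic threshold (Theorem 1).
- We prove that the resulting $\sqrt m$ law is optimal over all channels and fixed schedules, for sufficiently long sequences (Theorem 2).
- We show that three steps decode $m$ samples of any fixed finite law at a total cost exponentially small in $m$ (Theorem 3).
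- We construct a Gaussian field on which going from one sample to two lowers the number of steps from polynomial to constant (Theorem 4).

Appendix A reviews earlier work, including the source-coding ideas that we use. Appendices B to D contain the proofs.

## 2 Graded Channels on the Corruption Lattice

### 2.1 Schedules on any channel

Logarithms are natural unless marked. A channel and a monotone path of $T$ steps give each coordinate a Markov chain of corrupted values
$$x_i=Y_i^T\to Y_i^{T-1}\to\dots\to Y_i^0,$$
where $Y_i^0$ carries no information. Different coordinates use independent noise. We call any such collection of chains a **$T$-step schedule**. The chains may depend on the position and on the data law. As in Definition 1 of Tsui et al., the path is fixed before decoding.

The state after $t$ steps is $F_t=(Y_i^t)_{i\le d}$. The **cost** is
$$\sum_{t=1}^T\mathrm{TC}(F_t\mid F_{t-1}),$$
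where $\mathrm{TC}$ is the expected Kullback–Leibler divergence of a conditional joint law from the product of its marginals. By their Proposition 1, the cost equals the divergence between the exact and parallel paths, and it bounds the divergence of the finished sample.

**Lemma 1 (Conditioning).** *Let the data be finite, and let $\Theta$ be a finite variable independent of the corrupted values given $x$. Then*
$$\mathrm{TC}(F_t\mid F_{t-1},\Theta)-\mathrm{TC}(F_t\mid F_{t-1})=I(\Theta;F_t\mid F_{t-1})-\sum_iI(\Theta;Y_i^t\mid F_{t-1}).\tag{1}$$
*In particular,*
$$\mathrm{TC}(F_t\mid F_{t-1})=\sum_iI(x;Y_i^t\mid F_{t-1})-I(x;F_t\mid F_{t-1}).\tag{2}$$

### 2.2 Two channels and many samples

We index levels by a precision $\lambda\in[0,\infty]$, with $0$ fully corrupted and $\infty$ clean.

- The **list channel** shows a set that contains the true symbol and, independently, each other symbol with probability $e^{-\lambda}$. Levels are coupled by deleting each wrong symbol at an independent exponential time of mean 1.
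- The **one-hot Gaussian channel** shows the indicator vector of the symbol plus white Gaussian noise of variance $1/(2\lambda)$.

Let $x^1,\dots,x^m$ be independent samples of a law $\mu$ on $[q]^d$. We regard $\mu^{\otimes m}$ as a law on $d$ tokens $X_i=(x_i^1,\dots,x_i^m)$. A channel acts on the whole token $X_i$, and still acts independently at different positions.

## 3 The Dependence Cost near the Autoregressive Entropies

Write $\iota(z\mid U)=-\log p(z\mid U)$ for a log-loss. Let $H_i$ and $\sigma_i$ be the mean and standard deviation of $\iota(x_i\mid x_{<i})$.

**Theorem 1 (Cost from fluctuations).** *Let $\mu$ be any law on $[q]^d$, with $d,q\ge2$. Put*
$$\tau_i=\sigma_i+4\ \ \text{(list channel)},\qquad \tau_i=\sigma_i+\sqrt{2H_i}+4\ \ \text{(one-hot Gaussian channel)}.$$
*Let $\kappa=\min(d,1+\log q)$ and $K=\lceil\log_2\log_2(2\kappa)\rceil$. For every $T\ge2K+2$, either channel has a schedule of at most $T$ steps with cost at most*
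$$\frac{36}{T}\sum_{i=1}^d\tau_i .$$

The intermediate states have levels $\lambda_i=(H_i+s\tau_i)_+$, where $s$ runs through an explicit grid. The schedule and its guarantee thus need only two moments of the autoregressive loss at each position. For a vocabulary of $10^5$, the condition on $T$ holds from 8 steps on.

The bound contains no measure of dependence. For example, the uniform law on any linear code has $\sigma_i=0$, so it costs $O(d/T)$ on the list channel however large its total correlation is.

For $m$ samples, variances add. This gives the following.

**Corollary 1 (Independent samples).** *For every law $\mu$ on $[q]^d$ and every $T\ge2\lceil\log_2\log_2(2+2m\log q)\rceil+2$, the list channel decodes $\mu^{\otimes m}$ in at most $T$ steps at cost at most $360\,d\sqrt m\log q/T$.*

## 4 A Lower Bound for Every Channel

A channel designed for the data could treat the samples in groups, decode some of them early, or exploit the structure of the law. In the worst case, all such choices together save only a constant factor over Corollary 1.

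**Theorem 2 (The square root is necessary).** *Fix $q\ge2$ and $m,T\ge1$. For every sufficiently large $d$ there is a law $\mu$ on $[q]^d$ such that every $T$-step schedule for $\mu^{\otimes m}$, on every channel, has cost at least*
$$\frac{d\sqrt m\,\log q}{32\,T}.$$

Hence, for $T$ as in Corollary 1 and large $d$,
$$\sup_\mu\ \inf_{\text{channel, path}}\ \mathrm{cost}(\mu^{\otimes m})=\Theta\!\left(\frac{d\sqrt m\,\log q}{T}\right)$$
with absolute constants. If samples are corrupted separately, their costs add, and $m$ replaces $\sqrt m$.

The hard law is a mixture of random codes of different sizes. At each state, some subset of the samples is effectively decoded. A step is cheap only if the samples it decodes are barely determined at its end. Such a set of samples would no longer be determined if all the codes were slightly larger. But shifting all $m$ log-sizes by a small multiple of $d\log q/(T\sqrt m)$ changes their joint distribution by only a small multiple of $1/T$. So $T$ fixed states cannot catch most samples just as they become determined.

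## 5 Three Steps below the Treedepth

Theorem 2 fixes $m$ and lets $d$ grow. In the opposite limit, the total cost tends to zero.

**Theorem 3 (Three steps).** *Let $\mu$ be a law on $[q]^d$, $d\ge2$, with*
$$\gamma=\min_{\emptyset\ne A\subsetneq[d]}I(x_A;x_{A^c})>0,$$
*and put $b=d\log q+2$. The list channel has a 3-step schedule for $\mu^{\otimes m}$, with at most one interior level per coordinate, whose cost is at most*
$$\frac{6d^2\,2^d\,b^2}{\gamma}\exp\Big(-\frac{m\gamma^2}{24d^2b^2}\Big).$$

The first step advances every coordinate but one to an interior level. The second reveals the remaining coordinate, and the third reveals the rest. Cost $\varepsilon$ needs only $m$ polynomial in $d$, $\log q$, $1/\gamma$ and $\log(1/\varepsilon)$.

Every finite law factors into independent blocks that are single coordinates or have $\gamma>0$. Decoding these side by side gives exponentially small cost for every finite law.

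Now let $\mu$ satisfy the hypotheses of the treedepth theorem of Tsui et al. on a graph $G$ with $\mathrm{td}(G)>3$. Every absorbing schedule shorter than $\mathrm{td}(G)$ costs $\Omega(m)$. On the list channel, exactly zero cost still needs $\mathrm{td}(G)$ steps, because with positive probability all unresolved lists are full and the state is an absorbing one. Three steps nevertheless cost only $e^{-\Omega(m)}$. The positivity in their theorem therefore cannot be strengthened, on general lattices, to a lower bound that grows with the strength of the dependence.

## 6 Two Samples with Zero Dependence Cost

A gain from bundling needs neither large $m$ nor hard posterior computations. In the next example, all conditionals of the fast schedule are Gaussian.

**Theorem 4 (Two samples against one).** *There is an absolute $c>0$ such that, for every power of two $N\ge2$, some centred Gaussian law on $\mathbb R^d$ with $d\le5N^{33}$ has both properties below.*

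1. *Two independent samples have a 12-step schedule of zero cost. Its only interior level shows one linear combination, depending on the position, of a coordinate's two values.*
2. *For one sample, every schedule with fewer than $N$ steps, on every channel, costs at least $cN$.*

The field joins groups of coordinates by a direct interaction and by parallel attractive paths. With one sample, no observation of the paths can make their contribution negative. With two samples, each value is a vector in the plane, and the direction left hidden can turn through $180^\circ$ along a path. This reverses the sign of the contribution and cancels the direct interaction. We have not optimised the exponent 33.

## 7 Conclusion

The optimal dependence cost is not additive over independent samples. For long sequences its worst case grows as the square root of their number, and for a fixed finite law it eventually vanishes in three steps. For large tokens, interior levels can therefore beat the best absorbing schedule by an unbounded factor.

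The results have limits. They assume exact conditionals, and list posteriors for large tokens may be expensive to compute or learn. The upper bounds pass to the finished sample, while the lower bounds concern the cost of the path. We have not proved the lower bounds for schedules that choose levels from the values decoded so far.

## Appendix A. Related Work

### A.1 The cost of parallel decoding

Li and Cai (2025) bound the cost of random unmasking by the dependence between tokens. Chen et al. (2025) and Lavenant and Zanella (2025) identify it with the error of a step approximation to an information curve. Wainwright (2026) concentrates steps where that curve changes. The proof of Theorem 1 uses the same one-dimensional picture. Its new ingredient is a line through the lattice along which the curve of every law changes within a window set by log-loss fluctuations.

Chen and Wang (2026) extend bounds in the dual total correlation to uniform and Gaussian diffusion. For random codebooks, they also obtain a square root of the sequence length from the width of a critical window. The square root in Corollary 1 is in the size of a token and holds for every law.

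Codes of hidden size appear in the query lower bounds of Chen et al. (2025) and Xun and Price (2026). Wen et al. (2026) use a codebook mixture against adaptive unmasking. Those bounds each fix a channel and concern one sample. Theorem 2 borrows this kind of instance and determines the dependence on the number of samples, over all channels.

Partial masking (Chao et al., 2025), candidate pruning (Song et al., 2025) and Gaussian noise on one-hot vectors (Sahoo et al., 2025) have all been used in trained models. We claim no novelty for the channels.

### A.2 Distributed source coding

The list channel is a form of random binning. Slepian and Wolf (1973) determine when bins identify a source, and Yassaee et al. (2014) give conditions under which bins are independent. Tan and Kosut (2014) study the second-order term of Slepian–Wolf coding. Theorem 3 joins the two binning regimes by one exact step, in a configuration close to the omniscience problem of Csiszár and Narayan (2004).

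Savings from solving independent instances together are known in communication complexity (Feder et al., 1995). The last step in the proof of Theorem 2 adapts the sampling argument of Newman (1991). The sign reversal in Theorem 4 is the geometric phase of a sequence of polarisers (Pancharatnam, 1956).

## Appendix B. The Upper Bounds

### B.1 Three lemmas

**Proof of Lemma 1 (Conditioning).** Consider the expected divergence of the law of $F_t$ given $(F_{t-1},\Theta)$ from the product of the laws of the $Y_i^t$ given $F_{t-1}$. The chain rule expands it in two ways:
$$I(\Theta;F_t\mid F_{t-1})+\mathrm{TC}(F_t\mid F_{t-1})=\mathrm{TC}(F_t\mid F_{t-1},\Theta)+\sum_iI(\Theta;Y_i^t\mid F_{t-1}).$$
For $\Theta=x$ the total correlation on the right vanishes. This gives (2) and shows that all terms are finite, so (1) follows. ∎

For a vector $k$, write $k(B)=\sum_{j\in B}k_j$.

**Lemma 2 (Lists).** *Let $z=(z_j)$ be a finite random vector with side information $U$. Let $S=(S_j)$ consist of lists for the $z_j$ at finite levels $k_j$, drawn with independent noise. With sums over all index sets $B$,*
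$$I(S;U)\le\sum_jk_j-I(z;S\mid U)\le\mathbb E\log\sum_Be^{k(B)-\iota(z_B\mid U)},\tag{3}$$
$$H(z\mid S,U)\le\mathbb E\log\sum_Be^{\iota(z_B\mid z_{B^c},U)-k(B)}.\tag{4}$$

*Proof.* Given $z$, the lists have divergence $\sum_jk_j$ from lists with no true symbol inserted. So $I(z;S)\le\sum_jk_j$. The first inequality follows from $I(S;U)=I(z;S)-I(z;S\mid U)$.

The posterior is $p(\cdot\mid U)$ restricted to $\prod_jS_j$. If $Z$ is the mass of this product set, then
$$I(z;S\mid U)=-\mathbb E\log Z,\qquad H(z\mid S,U)=\mathbb E\log\frac{Z}{p(z\mid U)}.$$
A vector that agrees with $z$ exactly on $B$ survives with probability $e^{-k(B^c)}$. Hence $\mathbb E[Z\mid z,U]\le\sum_Bp(z_B\mid U)e^{-k(B^c)}$, and Jensen's inequality gives both remaining bounds. ∎

**Lemma 3 (Log-losses).** *Let $R$ be a sum of $n$ independent conditional log-losses on alphabets of size at most $Q$, and let $b=\log Q+2$. Then $\operatorname{Var}R\le nb^2$, and for $0<u\le12nb$,*
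$$\mathbb E\log\big(1+e^{\pm(R-\mathbb ER)-u}\big)\le\frac{12nb^2}{u}\exp\Big(-\frac{u^2}{24nb^2}\Big).$$

*Proof.* One log-loss satisfies $\iota\ge0$, $\mathbb E\iota\le\log Q$ and $\Pr(\iota>\log Q+v)\le e^{-v}$. So $|\iota-\mathbb E\iota|$ is stochastically at most $\log Q$ plus an exponential variable of mean 1. This gives the variance bound.

For $0<\theta\le1/b$, the inequality $e^z\le1+z+z^2e^{|z|}/2$ gives
$$\mathbb Ee^{\pm\theta(\iota-\mathbb E\iota)}\le1+\frac{e\theta^2}{2}\int_0^\infty(\log Q+v)^2e^{-v/2}\,dv\le e^{6\theta^2b^2}.$$
Now use $\log(1+y)\le y^\theta/\theta$ with $\theta=u/(12nb^2)$. ∎

### B.2 Proof of Theorem 1 (Cost from fluctuations)

**A convex potential.** Let $I(\lambda)$ be the information between $x$ and the state at levels $\lambda\in[0,\infty)^d$. Both channels have two properties.

- An observation at level $\lambda_i+h$ is equivalent to independent observations at levels $\lambda_i$ and $h$. One intersects the lists, or takes the precision-weighted mean.
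- An observation at level $h$ carries at most $h$ nats, since it has divergence $h$ from an observation with no true symbol.

For a fresh observation $Y'$ and a state $F$, we have $I(x;Y'\mid F)=I(x;Y')-I(F;Y')$. So $I(\lambda+he_i)-I(\lambda)$ lies in $[0,h]$ and is nonincreasing in every coordinate of $\lambda$.

For $\lambda\in\mathbb R^d$, put
$$D(\lambda)=\sum_i(\lambda_i)_+-I(\lambda_+).$$
The increments $D(\lambda+he_i)-D(\lambda)$ lie in $[0,h]$ and are nondecreasing in $\lambda$. Taking positive parts preserves this, because both the start and the length of $[(\lambda_i)_+,(\lambda_i+h)_+]$ increase with $\lambda_i$. By (2), the step from $\lambda_+$ to $(\lambda+\Delta)_+$ costs
$$D(\lambda+\Delta)-D(\lambda)-\sum_i\big[D(\lambda+\Delta_ie_i)-D(\lambda)\big].\tag{5}$$

Set $V=\sum_i\tau_i$ and $\varphi(s)=D\big((H_i+s\tau_i)_i\big)$. This function is continuous with increasing increments, so it is convex.

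Consider a step from $s$ to $s+h$. For any integer $r\ge1$, monotonicity of the increments bounds the sum in (5) from below by
$$r\sum_i\big[D(\lambda+\tfrac hr\tau_ie_i)-D(\lambda)\big]\ \ge\ r\big[\varphi(s)-\varphi(s-\tfrac hr)\big].$$
Letting $r\to\infty$, the step costs at most
$$\varphi(s+h)-\varphi(s)-h\varphi'(s-).\tag{6}$$

**The width of the window.** Let $h_i(\lambda)$ be the entropy of $x_i$ given $x_{<i}$ and its own observation at level $\lambda$.

On either channel, the likelihood of a symbol $a$ is proportional to $e^{L_a}$, for scores $L_a$ that are independent given the true symbol. Wrong symbols have $\mathbb Ee^{L_a}=1$. The true symbol has score $L(\lambda)=\lambda$ on the list channel and $L(\lambda)\sim\mathcal N(\lambda,2\lambda)$ on the Gaussian one. Jensen's inequality over the wrong symbols gives
$$h_i(\lambda)\le\mathbb E\log\big(1+e^{\iota(x_i\mid x_{<i})-L(\lambda)}\big),\tag{7}$$
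with $L(\lambda)$ independent of $x$.

For $a\ge0$, we have $\int_0^\infty\log(1+e^{a-y})\,dy\le a^2/2+\pi^2/6$. In the Gaussian case, the density of $L(\lambda)$ at $y$ integrates over $\lambda$ to $\min(1,e^y)$. The negative half-line then adds at most $a+1+\log2$. In both cases,
$$2\int_0^\infty h_i(\lambda)\,d\lambda-H_i^2\le\tau_i^2.\tag{8}$$

Since $D\ge0$ and $I(\lambda)\le H(x)=\sum_iH_i$, we have $\varphi(s)\ge Vs_+$. The chain rule gives $I(\lambda)\ge\sum_i(H_i-h_i(\lambda_i))$. With (8), it follows that
$$\int_{\mathbb R}\big(\varphi(s)-Vs_+\big)\,ds\le\sum_i\frac1{\tau_i}\int_0^\infty\big(h_i(\lambda)-(H_i-\lambda)_+\big)\,d\lambda\le\frac V2.$$

The integrand on the left is nonnegative and convex on each half-line. So it tends to zero at both ends, as does its slope. Thus $\varphi'(s-)/V=\Pr(\Xi<s)$ for a random variable $\Xi$ with
$$\varphi(s)=V\,\mathbb E(s-\Xi)_+,\qquad\mathbb E\Xi=0,\qquad\mathbb E\Xi^2=\frac2V\int(\varphi-Vs_+)\le1.$$

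**The grid.** Put $n=\lfloor(T-K)/2\rfloor\ge T/4$. Visit in increasing order the points
$$s=\frac{j}{n-|j|}\quad(|j|\le n-1),\qquad s=n\,2^{2^k-1}-1\quad(1\le k\le K),$$
and then the clean state. This takes $2n+K\le T$ steps, and the last grid point satisfies $1+s_{\max}\ge n\kappa$.

By (5), the first step costs at most $\varphi(1-n)=V\,\mathbb E(1-n-\Xi)_+$. By (6), a step from $s$ to $s'$ costs at most $V\,\mathbb E[(s'-\Xi)\mathbf 1\{s\le\Xi<s'\}]$.

Consecutive grid points satisfy $s'-s\le2(1+\min(|s|,|s'|))^2/n$. So, whenever $\Xi<s_{\max}$, the next grid point lies within $2(1+|\Xi|)^2/n$ of $\Xi$. This includes the case $\Xi<1-n$. Since $\mathbb E(1+|\Xi|)^2\le4$, all steps before the last cost at most $8V/n$ in total.

**The last step.** From the state $F$ at $s_{\max}$, this step costs $\sum_iH(x_i\mid F)-H(x\mid F)$.

If $\kappa=d$, we use
$$H(x\mid F)=\varphi(s_{\max})-Vs_{\max}=V\,\mathbb E(\Xi-s_{\max})_+\le\frac{V}{4s_{\max}}.$$
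The cost is at most $(d-1)H(x\mid F)\le V/(4n)$.

If $\kappa=1+\log q$, then $\lambda_i\ge4s_{\max}\ge4\log(nq)$. Apply the argument for (7) without conditioning on $x_{<i}$, and use $\log(1+y)\le2\sqrt y$. This gives $H(x_i\mid F)\le2\sqrt q\,e^{-\lambda_i/4}\le2/n$. The cost is at most $2d/n\le V/(2n)$.

In either case the total is at most $9V/n\le36V/T$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with alphabet size $q^m$. By Lemma 3, $\tau_i\le\sqrt m(\log q+2)+4\le10\sqrt m\log q$. ∎

### B.3 Proof of Theorem 3 (Three steps)

Each ordering of the coordinates gives a vector whose $i$th entry is the entropy of $x_i$ given its predecessors. The convex hull of these vectors has dimension at most $d-1$, since their entries sum to $H(x)$. On this hull, the linear function $\rho\mapsto\rho(A)$ ranges exactly over $[H(x_A\mid x_{A^c}),H(x_A)]$. This interval has length $I(x_A;x_{A^c})$.

The centroid of a $k$-dimensional convex body lies at least a fraction $1/(k+1)$ of the corresponding width from each supporting hyperplane (Schneider, 2014, §2.3). So the centroid $\rho$ satisfies
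$$H(x_A\mid x_{A^c})+\gamma/d\ \le\ \rho(A)\ \le\ H(x_A)-\gamma/d\qquad(\emptyset\ne A\subsetneq[d]).\tag{9}$$

Step 1 advances each coordinate $i\ge2$ to level $m\rho_i$. Step 2 reveals $X_1$ and costs nothing. Step 3 reveals the rest. Below, $A$ ranges over the nonempty subsets of $\{2,\dots,d\}$, and we use $\log(1+\sum_Ay_A)\le\sum_A\log(1+y_A)$.

By (2) and (3), step 1 costs at most
$$\sum_{i\ge2}m\rho_i-I(X;F_1)\le\sum_A\mathbb E\log\big(1+e^{m\rho(A)-\iota(X_A)}\big).$$
By (4) with $U=X_1$, step 3 costs at most
$$(d-1)H(X\mid F_2)\le(d-1)\sum_A\mathbb E\log\big(1+e^{\iota(X_A\mid X_{A^c})-m\rho(A)}\big).$$

Each log-loss is a sum of $m$ independent terms on alphabets of size at most $q^d$. By (9), each exponent has mean at most $-m\gamma/d$. Lemma 3 bounds each expectation by $(12db^2/\gamma)\exp(-m\gamma^2/(24d^2b^2))$. The expectations have total weight at most $d\,2^{d-1}$. ∎

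## Appendix C. The Lower Bound

**Proof of Theorem 2 (The square root is necessary).** Write $\bar H=d\log q$. Asymptotics are as $d\to\infty$ with $q,m,T$ fixed, and are uniform over schedules. We first bound the average cost of a schedule on random codes. We then build one law that is hard for all schedules.

### C.1 The cost on random codes

Draw $k_1,\dots,k_m$ independently with density
$$p(k)=\frac4{\bar H}\cos^2\frac{2\pi(k-\bar H/2)}{\bar H}\qquad\text{on }[\bar H/4,\,3\bar H/4].$$
Independently, draw uniform rows $x^1,\dots,x^m\in[q]^d$. Let $S_r\subseteq[q]^d$ be a list for the whole row $x^r$ at level $k_r$.

Given $k$ and $S=(S_r)$, the rows are independent and uniform on their lists. For a schedule $\omega$, let $c_\omega(S)$ be its cost on this conditional law. We claim that
$$\mathbb E\,c_\omega(S)\ge\Big(1-\frac\pi8\Big)\frac{\bar H\sqrt m}{16T}-o(d).\tag{10}$$

For $B\subseteq[m]$, let $x^B$ be the corresponding rows. For $k\in\mathbb R^m$, define
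$$g_t(B;k)=k(B)-H(x^B\mid F_t),\qquad W_t(k)=\max_Bg_t(B;k).$$
Let $a_t(k)$ be the size of a maximiser, with a fixed rule for ties. The entropies refer to uniform rows, so these are deterministic functions of $k$.

Fix $k$ in the support of its law. Without conditioning on $S$, the $d$ columns and their corrupted values are independent. By (1), the mean cost of step $t$ given $S$ is therefore
$$C_t=I(S;F_t)-I(S;F_{t-1})-\sum_iI(S;Y_i^t\mid F_{t-1}).\tag{11}$$

**The joint terms.** By (4), $H(x^r\mid S_r)\le\bar H-k_r+\log2$. So, for every $B$,
$$I(S;F_t)\ge I(S_B;x^B)-H(x^B\mid F_t)\ge g_t(B;k)-m\log2.$$
In the other direction, apply (3) with $U=F_t$. Each $\iota(x^B\mid F_t)$ is a sum of $d$ independent log-losses on alphabets of size at most $q^m$, so its variance is $O(d)$. There are only $2^m$ sets $B$. The two bounds give
$$I(S;F_t)=W_t(k)+O(\sqrt d).\tag{12}$$

**The single-coordinate terms.** Put $\epsilon=d^{2/3}$, and let $A$ be the chosen maximiser of $g_{t-1}(\cdot\,;k+\epsilon\mathbf 1)$. Then
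$$g_{t-1}(A;k)\ge W_{t-1}(k)-m\epsilon.\tag{13}$$
Comparing $A$ with $A\cup B$ shows that, for every nonempty $B\subseteq A^c$,
$$k(B)-H(x^B\mid x^A,F_{t-1})\le-\epsilon.$$

Let $U=(x^A,F_{t-1},Y_i^t)$. Conditioning also on $Y_i^t$ lowers each of these entropies by at most $m\log q$. So (3) and Lemma 3, with $u=\epsilon/2$, give $I(S_{A^c};U)=o(1)$.

Given $x^A$, the lists $S_A$ are independent of all other variables. Hence
$$I(S;Y_i^t\mid F_{t-1})\le I(x^A;Y_i^t\mid F_{t-1})+I(S_{A^c};U).$$
Summing over the independent columns gives
$$\begin{aligned}\sum_iI(S;Y_i^t\mid F_{t-1})&\le H(x^A\mid F_{t-1})-H(x^A\mid F_t)+o(d)\\&=g_t(A;k)-g_{t-1}(A;k)+o(d).\end{aligned}\tag{14}$$
Combining (11) to (14),
$$C_t\ge W_t(k)-g_t(A;k)-o(d).$$

**Shifting the code sizes.** Let $\eta=\bar H/(16T\sqrt m)$, and let $B$ be the chosen maximiser of $g_t(\cdot\,;k-\eta\mathbf 1)$. Then
$$W_t(k)\ge g_t(B;k)\ge g_t(A;k)+\eta(|B|-|A|),$$
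and so
$$C_t\ge\eta\big[a_t(k-\eta\mathbf 1)-a_{t-1}(k+\epsilon\mathbf 1)\big]-o(d).\tag{15}$$
At the two ends, $a_T(k-\eta\mathbf 1)=m$ because $k_r>\eta$. Also $a_0(k+\epsilon\mathbf 1)=0$ because $k_r+\epsilon<\bar H$ for large $d$.

The derivative of $\sqrt p$ has $L^2$ norm $2\pi/\bar H$, so a shift by $h$ moves $\sqrt p$ by at most $2\pi h/\bar H$ in $L^2$. This distance bounds total variation, and its square is subadditive over products. The laws of $k-\eta\mathbf 1$ and $k+\epsilon\mathbf 1$ thus differ in total variation by at most
$$\frac{2\pi(\eta+\epsilon)\sqrt m}{\bar H}=\frac{\pi}{8T}+o(1).$$

Sum (15) over $t$ and average over $k$. The two ends contribute $\eta m$. Since $0\le a_t\le m$, each of the $T-1$ intermediate states subtracts at most $\eta m(\pi/(8T)+o(1))$. This proves (10).

### C.2 A finite net of schedules

We claim that schedules fall into $\exp(d^{O(1)})$ classes such that costs within a class differ by $o(1)$ on every data law.

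By (2), the cost is a signed sum of $O(d)$ terms of the form $I(X;Y_1^{t_1},\dots,Y_d^{t_d})$. It suffices to control each term to within $o(1/d)$.

Put $Q=q^m$ and $\delta=d^{-4}$. For an observation $Y$ of $X_i$, let $[Y]$ be its posterior vector under the uniform prior, rounded down to multiples of $\delta$. It takes at most $M=(d^4+1)^Q$ values. Under the uniform prior, the posteriors given $Y$ and given $[Y]$ lie in the same cell, so
$$I(X_i;Y\mid[Y])=O(\delta\log(1/\delta)).$$

Let $R_i$ be the law of $Y_i$ given $[Y_i]$ under that prior. Under any data law,
$$I\big(X;(Y_i)_i\,\big|\,([Y_i])_i\big)\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_i\mid X_i,[Y_i])\,\big\|\,R_i\big).$$
Each summand is at most $Q$ times its value under the uniform prior. Replacing all observations by their rounded posteriors therefore changes each information term by $O(d\delta\log d)$.

Place two schedules in the same class if all probabilities $\Pr([Y_i^t]=y\mid X_i=a)$ agree after rounding to multiples of $\delta/M$. There are $\exp(d^{O(1)})$ classes.

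Within a class, the joint laws of $X$ and the rounded posteriors differ by at most $d\delta$ in total variation. Their alphabet has log-size $O(d\log d)$. Continuity of entropy bounds the difference in information by $O(d^2\delta\log d)=o(1/d)$. This proves the claim.

### C.3 One law for all schedules

Let $J=\lceil e^{\sqrt d}\rceil$. Draw $S^{(1)},\dots,S^{(J)}$ independently from the marginal law of $S_1$, and put
$$V_\omega=J^{-m}\sum_{j_1,\dots,j_m}c_\omega\big(S^{(j_1)},\dots,S^{(j_m)}\big).$$

By (2), $0\le c_\omega\le Tdm\log q$. At most a fraction $m^2/J$ of the tuples repeat an index, so $\mathbb EV_\omega\ge\mathbb Ec_\omega(S)-o(1)$. Changing one list changes $V_\omega$ by $O(d/J)$. The bounded-differences inequality (McDiarmid, 1989) gives
$$\Pr(V_\omega<\mathbb EV_\omega-1)\le\exp(-\Omega(J/d^2)).$$

Take a union bound over one representative of each class. For some choice of the lists, $V_\omega$ is then at least the right side of (10) for every schedule $\omega$.

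Fix this choice and set $\mu=J^{-1}\sum_j\mathrm{Unif}(S^{(j)})$. Let $\Theta$ record the mixture indices of the $m$ samples. The cost conditional on $\Theta$ is $V_\omega$. By (1), it exceeds the cost on $\mu^{\otimes m}$ by at most
$$\sum_tI(\Theta;F_t\mid F_{t-1})\le H(\Theta)=m\log J=o(d).$$
Since $(1-\pi/8)/16>1/32$, the theorem follows. ∎

## Appendix D. The Gaussian Field

**Proof of Theorem 4 (Two samples against one).** Constants $c,C$ are absolute and may change between lines. We build one block of at most $5N^2$ coordinates and then take independent blocks.

### D.1 The construction

The block has $N^2$ main coordinates $x_{i,r}$, for $i,r\in[N]$. Let $O$ be the orthogonal Sylvester–Hadamard matrix, whose first column is constant and equal to $N^{-1/2}$. Put $s_{ij}=\sum_rO_{jr}x_{i,r}$.

Each pair $i<j$ has a gadget of eight further coordinates $h_{p,l}$, with $p\in\{1,2\}$ and $l\in\{1,2,3,4\}$. They form two paths. Write $a_{ij}=h_{1,1}+h_{2,1}$ and $b_{ij}=h_{1,4}+h_{2,4}$ for the sums at the two ends.

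Let $\mathsf A$ be the adjacency matrix of a path on four vertices. Under a reference law $\nu$, the main coordinates are standard Gaussian and each path is centred Gaussian with precision $I-\mathsf A/4$. All of these are independent.

Put $\Gamma=(I-\mathsf A/8)^{-1}$, $\alpha=\Gamma_{11}=\Gamma_{44}$ and $\beta=\Gamma_{14}>0$. Define $\mu\propto f\nu$, where $f=\exp(\delta L_1+\delta^2L_2)$ and
$$L_1=\sum_{i<j}(s_{ij}a_{ij}+s_{ji}b_{ij}),\qquad L_2=\sum_{i<j}\Big(\beta s_{ij}s_{ji}-\frac\alpha2(s_{ij}^2+s_{ji}^2)\Big).$$
Here $\delta=c_0N^{-6}$ for a small absolute $c_0>0$.

The $s_{ij}$ are an orthonormal change of variables. So, under both laws, the triples formed by $s_{ij}$, $s_{ji}$ and gadget $ij$ are independent across pairs. For small $c_0$, the law $\mu$ is a nondegenerate centred Gaussian.

### D.2 Two samples

With two samples, each coordinate is a vector in $\mathbb R^2$. Let $e_{p,l}$ be the unit vector at angle $(p-1)\pi/2+(l-1)\pi/3$. The interior level of $h_{p,l}$ shows its component orthogonal to $e_{p,l}$.

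In each of the first eight steps, advance one coordinate of every gadget to this level. Distinct gadgets are independent, so these steps cost nothing.

Consecutive directions have inner product $1/2$. Under $\nu^{\otimes2}$, the hidden components on each path therefore have conditional covariance $\Gamma$. The vectors $e_{1,1},e_{2,1}$ are orthonormal, and $e_{p,4}=-e_{p,1}$. So, conditionally,
$$\operatorname{Cov}(a_{ij})=\operatorname{Cov}(b_{ij})=\alpha I_2,\qquad\operatorname{Cov}(a_{ij},b_{ij})=-\beta I_2.$$

Integrating out the hidden components adds a linear term to the log-density of the main coordinates, together with
$$\delta^2\sum_{i<j}\Big(\frac\alpha2\big(|s_{ij}|^2+|s_{ji}|^2\big)-\beta\langle s_{ij},s_{ji}\rangle\Big).$$
This cancels the two copies of $\delta^2L_2$ exactly. The main coordinates are thus conditionally independent, and step 9 reveals them all at zero cost.

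The hidden components that remain form independent Markov chains of length four. Reveal $l=2$, then $l\in\{1,3\}$, then $l=4$. These three steps also cost nothing.

### D.3 One sample

Fix any schedule with $T<N$ steps. For a main coordinate $u$, let
$$\xi_u^t=\mathbb E_\nu[x_u\mid Y_u^t]-\mathbb E_\nu[x_u\mid Y_u^{t-1}].$$
These are martingale increments under $\nu$, and their variances sum to 1. So each $u$ has a step with variance at least $1/T$. Among the $N$ coordinates $(i,1)$, two share such a step $t$. Call them $u=(i,1)$ and $v=(j,1)$, with $i<j$.

Drop the superscript $t$, write $F=F_{t-1}$, and let $\langle\cdot\rangle=\mathbb E_\nu[\cdot\mid F]$. The weights $w_u=\langle\xi_u^2\rangle=\langle x_u\xi_u\rangle$ and $w_v$ are independent under $\nu$. Hence $\mathbb E_\nu[w_uw_v]\ge N^{-2}$.

**Expanding the covariance.** We have $\operatorname{Cov}_\mu(\xi_u,\xi_v\mid F)=\mathcal B/\langle f\rangle^2$, where
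$$\mathcal B=\langle f\rangle\langle f\xi_u\xi_v\rangle-\langle f\xi_u\rangle\langle f\xi_v\rangle.$$

Under $\nu$, both $L_1$ and $L_2$ are sums of fewer than $N^2$ independent copies of a fixed Gaussian quadratic form, and $L_1$ is centred. So $|L_1|/N$ and $|L_2|/N^2$ have an exponential moment bounded uniformly in $N$. For small $c_0$, this gives $\mathbb E_\nu f\in[\frac12,2]$ and $\|f\|_4\le C$, with norms taken under $\nu$. Taylor's theorem also gives
$$\big\|f-1-\delta L_1-\delta^2(L_2+L_1^2/2)\big\|_4\le C(\delta N)^3.$$
Every fixed moment of $\xi_u$ and $\xi_v$ is bounded. By Hölder's inequality, the terms of $\mathcal B$ beyond second order have $L^1(\nu)$ norm at most $C(\delta N)^3$.

Write $L_1=\sum_zx_z\zeta_z$, where $z$ ranges over the main coordinates and $\zeta_z$ depends only on the gadgets. Under $\nu$ given $F$, the main coordinates and the gadgets remain independent, and $\langle\xi_u\rangle=\langle\xi_v\rangle=0$. So the terms of $\mathcal B$ of orders 0 and 1 vanish. At order 2,
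$$\langle L_2\xi_u\xi_v\rangle=\frac\beta Nw_uw_v,\qquad\langle\tfrac12L_1^2\xi_u\xi_v\rangle=\langle\zeta_u\zeta_v\rangle w_uw_v,\qquad\langle L_1\xi_u\rangle=\langle\zeta_u\rangle w_u,$$
and likewise for $\langle L_1\xi_v\rangle$. Only gadget $ij$ enters both $\zeta_u$ and $\zeta_v$. The second-order term is therefore
$$\frac{\delta^2w_uw_v}{N}\big(\beta+\operatorname{Cov}_\nu(a_{ij},b_{ij}\mid F)\big).$$

**The paths cannot cancel $\beta$.** Under $\nu$, the posterior of a gadget is proportional to $\exp(\frac14\sum_{p,l}h_{p,l}h_{p,l+1})$ times a product measure. The factors of that measure are the single-coordinate posteriors under standard Gaussian priors.

The FKG inequality states that increasing functions have nonnegative covariance under any law with a log-supermodular density relative to a product measure (Karlin and Rinott, 1980). It gives $\operatorname{Cov}_\nu(a_{ij},b_{ij}\mid F)\ge0$. For small enough $c_0$,
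$$\mathbb E_\nu\mathcal B\ge\beta\delta^2N^{-3}-C(\delta N)^3\ge cN^{-15}.$$

**From covariance to cost.** Let $P$ be the law of $(F,Y_u^t,Y_v^t)$ under $\mu$. Let $P'$ have the same law of $F$ and the same conditional marginals, with the two observations independent given $F$. For $\psi=\langle f\rangle\xi_u\xi_v$,
$$\mathbb E_P\psi-\mathbb E_{P'}\psi=\frac{\mathbb E_\nu\mathcal B}{\mathbb E_\nu f}\ge cN^{-15}.$$

Under either law, the second moment of $\psi$ is at most $\mathbb E_\mu[\langle f\rangle^2(\xi_u^4+\xi_v^4)]\le C$. Cauchy–Schwarz then gives
$$(\mathbb E_P\psi-\mathbb E_{P'}\psi)^2\le C\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le C\,\mathrm{KL}(P\,\|\,P').$$
The last divergence is $I(Y_u^t;Y_v^t\mid F)$, which is at most the total correlation of step $t$. One block therefore costs at least $cN^{-30}$.

Take $N^{31}$ independent blocks on disjoint coordinates, so that $d\le5N^{33}$. Costs add over blocks, so one sample costs at least $cN$. The 12-step schedule for two samples runs on all blocks at once. ∎
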